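\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,latexsym,times}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\par\noindent{\bf Proof:}}{~$\dashv$\par\medskip}
\newcommand{\imp}{\rightharpoonup}
\newcommand{\coi}{\leftharpoondown}
\newcommand{\Lg}{\mathbf{L}}
\newcommand{\Lmin}{\mathbf{L}_{\min}}
\newcommand{\Log}{\mathtt{Log}}
\newcommand{\Cl}[1]{\mathcal{C}_{\mathbf{#1}}}
\newcommand{\Ax}[2]{(\mathbf{F}#1^{#2})}
\newcommand{\Ru}[2]{(\mathbf{R}#1^{#2})}
\newcommand{\Mod}{\mathcal{M}}
\begin{document}
\title{Finite canonical models for\\ four intuitionistic modal connectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Balbiani and Gencer have axiomatized the bi-intuitionistic logic of the modal connectives $\lozenge$, $\square$, $\blacklozenge$ and $\blacksquare$ over the class of all frames, and have shown it to be decidable.
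We give one short proof of both facts: an underivable signed formula fails in an explicit finite model built from sets of its subformulas.
The proof needs no prime filters, no Kuratowski-Zorn Lemma and no decidable fragment of first-order logic.
The same construction handles serial frames and reflexive frames.
A layered version gives completeness, the finite frame property and decidability for forward confluent frames, for downward confluent frames and for frames of both kinds at once.
\end{abstract}

\noindent{\bf Keywords:}
Intuitionistic modal logics. Dual implication. Completeness. Finite canonical model. Finite frame property. Decidability.

\section{Introduction}

In a model $(W,\leq,R,V)$, a modal formula can be evaluated by a step along the preorder $\leq$ followed by a step along $R$.
Truth is hereditary, with no condition linking the two relations, when the first step is either universal and upwards, or existential and downwards.
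The second step may be universal or existential.
Four connectives result: the usual necessity $\square$, the possibility $\blacklozenge$ of Wijesekera~\cite{Wij}, the possibility $\lozenge$ of P\v{r}enosil~\cite{Pre} and a second necessity $\blacksquare$.
Balbiani and Gencer~\cite{BG} study them together, in a language that also has the dual implication of Rauszer~\cite{Rau}.
Their central result is that a Hilbert-style system $\Lmin$ axiomatizes the class of all frames.
They extend it to the five other classes listed in Table~\ref{tab:logics} below, and they show decidability for the classes of all frames, serial frames and reflexive frames.

Their proof is the only one we know.
Its canonical model is infinite.
A world consists of a prime filter, a prime ideal and two formulas, subject to a condition of balance.
The existence properties take five applications of the Kuratowski-Zorn Lemma, not counting duals, and draw on a table of twelve dual pairs of auxiliary theorems.
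Decidability is a separate matter, which rests on a theorem of Ganzinger {\em et al.}~\cite{GMV} about the guarded fragment with transitive relations.

We reprove all these completeness and decidability results by one finite construction.\footnote{The results of~\cite{BG} on eliminability and definability are independent of these and are not considered here.}
We split a finite set of formulas into a true part, with conjunction $T$, and a false part, with disjunction $F$.
If the true part is maximal among those that leave a formula $M$ false, then $T\wedge F$ entails $M$.
This observation and its dual reduce each existence property to a few lines.
In particular, the witness for $\lozenge D$, which takes two nested maximality arguments in~\cite{BG}, is available at {\em any}\/ minimal true part containing $\lozenge D$.
Since the model is finite, decidability comes with completeness.
It also comes for the class of forward confluent frames and the class of downward confluent frames, for which~\cite{BG} leaves the question open.

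Several ingredients are borrowed.
Countermodels made of consistent sets of subformulas are classical~\cite{CZ}.
Pairing a theory with a set of successors is Wijesekera's method of segments~\cite{Wij}.
We use it in the form given by de Groot {\em et al.}~\cite{GSC}, who remark that it can be relativized to a finite set of formulas in the case of the logic $\mathbf{CK}$.
The rule behind our Proposition~\ref{prop:box} is P\v{r}enosil's~\cite{Pre}.
The axioms $\Ax{11}{\pm}$ and $\Ax{12}{\pm}$, and the idea of applying them at an extremal theory, come from~\cite{BG}: our Proposition~\ref{prop:black} does the work of the condition of balance.
Layering by modal depth goes back at least to Fine~\cite{Fin}, and is used in~\cite{BGs} to get finite frames for the logics $\mathbf{FIK}$ and $\mathbf{LIK}$, which have no dual implication.
For frames that are both forward and downward confluent, the finite frame property and decidability in the presence of dual implication are due to Fern\'andez-Duque {\em et al.}~\cite{FMZ}.
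Our proofs assume none of these results, only elementary facts about Intuitionistic Propositional Logic ($\mathbf{IPL}$).

Sections~\ref{sec:syntax}--\ref{sec:axioms} recall the setting of~\cite{BG} and check soundness.
Section~\ref{sec:types} defines the worlds of our model and Section~\ref{sec:existence} finds the witnesses they need.
Completeness is obtained in Section~\ref{sec:canonical} and decidability in Section~\ref{sec:decidability}.

\section{Propositional syntax}\label{sec:syntax}

{\em Formulas}\/ are built from countably many atoms $p,q,\ldots$ by the grammar
\[
A::=p\mid\top\mid\bot\mid A\wedge A\mid A\vee A\mid A\imp A\mid A\coi A\mid\lozenge A\mid\square A\mid\blacklozenge A\mid\blacksquare A .
\]
The two arrows bind least tightly, and $A\curlyvee B$ stands for $(A\imp B)\imp B$.
For a finite set $X$ of formulas, $\bigwedge X$ and $\bigvee X$ are formed in some fixed order, with $\bigwedge\emptyset=\top$ and $\bigvee\emptyset=\bot$.
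The {\em modal depth}\/ of a formula is the greatest number of nested modal connectives in it.
A set of formulas is {\em closed}\/ if it contains the subformulas of its members.

The {\em dual}\/ $A^{*}$ of $A$ results from swapping the connectives in each of the pairs $\top/\bot$, $\wedge/\vee$, ${\imp}/{\coi}$, $\square/\lozenge$ and $\blacksquare/\blacklozenge$.
{\em Signed formulas}\/ are the expressions $(+,A)$ and $(-,A)$.
The dual of $(\pm,A)$ is $(\mp,A^{*})$.

\section{Relational semantics}\label{sec:semantics}

A {\em frame}\/ $(W,\leq,R)$ consists of a nonempty set, a preorder on it and a binary relation on it.
When $sRu$, we call $u$ a {\em successor}\/ of $s$.
We consider the following classes:
\begin{itemize}
\item $\Cl{all}$ contains every frame;
\item $\Cl{ser}$ and $\Cl{ref}$ contain the frames in which $R$ is serial, respectively reflexive;
\item $\Cl{f}$ contains the {\em forward confluent}\/ frames: if $s\geq t$ and $tRu$, then $s$ has a successor $v\geq u$;
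\item $\Cl{d}$ contains the {\em downward confluent}\/ frames: if $s\leq t$ and $tRu$, then $s$ has a successor $v\leq u$;
\item $\Cl{fd}=\Cl{f}\cap\Cl{d}$.
\end{itemize}
A {\em model}\/ adds to a frame an upward closed set $V(p)\subseteq W$ for each atom $p$.
Atoms, $\top$, $\bot$, $\wedge$ and $\vee$ are evaluated as usual, and
\begin{itemize}
\item $s\models A\imp B$ iff every $t\geq s$ that satisfies $A$ satisfies $B$;
\item $s\models A\coi B$ iff some $t\leq s$ falsifies $A$ and satisfies $B$;
\item $s\models\square A$ iff for every $t\geq s$, every successor of $t$ satisfies $A$;
\item $s\models\lozenge A$ iff for some $t\leq s$, some successor of $t$ satisfies $A$;
\item $s\models\blacklozenge A$ iff for every $t\geq s$, some successor of $t$ satisfies $A$;
\item $s\models\blacksquare A$ iff for some $t\leq s$, every successor of $t$ satisfies $A$.
\end{itemize}
We say that $(+,A)$ is {\em true}\/ in a model if $A$ holds everywhere, and that $(-,A)$ is true if $A$ holds nowhere.
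A signed formula is {\em valid}\/ in a frame if it is true in every model on that frame.
We write $\Log(\mathcal{C})$ for the set of signed formulas valid in every frame of $\mathcal{C}$.
The {\em dual}\/ of a model is obtained by reversing $\leq$ and complementing each $V(p)$.

\begin{proposition}\label{prop:heredity}
In any model, if $s\models A$ and $s\leq t$ then $t\models A$.
Moreover, $s$ satisfies $A$ in a model iff $s$ falsifies $A^{*}$ in the dual model.
\end{proposition}
\begin{proof}
Both are inductions on $A$.
Each of the six clauses above begins with ``every $t\geq s$'' or ``some $t\leq s$'', and the clauses come in dual pairs.
\end{proof}

\section{Hilbert-style axiomatization}\label{sec:axioms}

Table~\ref{tab:postulates} lists the positive postulates of~\cite{BG}, with their original names.
The negative postulates $\Ax{i}{-}$ and $\Ru{i}{-}$ are obtained by dualizing every signed formula in $\Ax{i}{+}$ and $\Ru{i}{+}$.
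An {\em intuitionistic modal logic (IML)}\/ is a set of signed formulas that contains all these axioms and is closed under substitution and under all instances of these rules.
The least IML is $\Lmin$.
{\em The logic of a row}\/ of Table~\ref{tab:logics} is the least IML containing the axioms in that row.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|l|l|}
\hline
$\Ax{1}{+}$&$(+,(p\imp(q\imp r))\imp((p\imp q)\imp(p\imp r)))$\\
$\Ax{2}{+}$&$(+,p\imp(q\imp p))$\\
$\Ax{3}{+}$&$(+,p\imp(q\imp p\wedge q))$, $(+,p\wedge q\imp p)$, $(+,p\wedge q\imp q)$\\
$\Ax{4}{+}$&$(+,(p\imp r)\imp((q\imp r)\imp(p\vee q\imp r)))$\\
$\Ax{5}{+}$&$(+,\top)$\\
$\Ax{6}{+}$&$(+,(p\imp q)\wedge r\imp(p\coi r)\vee q)$\\
$\Ax{7}{+}$&$(+,\lozenge\bot\imp\bot)$\\
$\Ax{8}{+}$&$(+,\square(p\imp q)\imp(\square p\imp\square q))$\\
$\Ax{9}{+}$&$(+,\square p\imp\blacksquare p)$\\
$\Ax{10}{+}$&$(+,\square(p\imp q)\imp(\blacklozenge p\imp\blacklozenge q))$\\
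$\Ax{11}{+}$&$(+,\blacklozenge(p\vee q)\imp\lozenge p\curlyvee\blacklozenge q)$\\
$\Ax{12}{+}$&$(+,\square p\imp\blacksquare(q\coi p)\curlyvee\blacklozenge q)$\\
\hline
$\Ru{1}{+}$&from $(+,p)$ and $(+,p\imp q)$ infer $(+,q)$\\
$\Ru{2}{+}$&from $(-,p\coi q)$ infer $(+,q\imp p)$\\
$\Ru{3}{+}$&from $(+,p\imp q)$ infer $(+,\lozenge p\imp\lozenge q)$\\
$\Ru{4}{+}$&from $(+,p)$ infer $(+,\square p)$\\
$\Ru{5}{+}$&from $(+,p\imp q)$ infer $(+,\blacklozenge p\imp\blacklozenge q)$\\
$\Ru{6}{+}$&from $(+,p)$ infer $(+,\blacksquare p)$\\
$\Ru{7}{+}$&from $(+,p\vee q)$ infer $(+,\blacksquare p\curlyvee\blacklozenge q)$\\
$\Ru{8}{+}$&from $(+,\lozenge p\imp q\vee\square r)$ infer $(+,\lozenge p\imp q\vee\lozenge(p\wedge r))$\\
\hline
\end{tabular}
\caption{The positive postulates.}\label{tab:postulates}
\end{table}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|l|l|}
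\hline
$\Cl{all}$&no further axiom\\
$\Cl{ser}$&$(+,\blacklozenge\top)$, or $(-,\blacksquare\bot)$, or both\\
$\Cl{ref}$&$(+,\blacksquare p\imp p)$ and $(-,\blacklozenge p\coi p)$\\
$\Cl{f}$&$(+,\square(p\imp q)\imp(\lozenge p\imp\blacklozenge q))$\\
$\Cl{d}$&$(-,\lozenge(p\coi q)\coi(\square p\coi\blacksquare q))$\\
$\Cl{fd}$&the axioms for $\Cl{f}$ and $\Cl{d}$\\
\hline
\end{tabular}
\caption{Classes of frames and their axioms.}\label{tab:logics}
\end{table}

\begin{proposition}[Soundness]\label{prop:sound}
If $\mathcal{C}$ is the class and $\Lg$ the logic of a row of Table~\ref{tab:logics}, then $\Lg\subseteq\Log(\mathcal{C})$.
\end{proposition}
\begin{proof}
By heredity, substitution preserves validity in a frame.
We show that in every model the axioms of Table~\ref{tab:postulates} are true and the rules preserve truth.
The negative postulates then follow by passing to the dual model.
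Only $\Ru{7}{+}$, $\Ru{8}{+}$, $\Ax{11}{+}$ and $\Ax{12}{+}$ are not immediate from the truth conditions.

For $\Ru{8}{+}$, let $s\models\lozenge p$, say $t\leq s$, $tRu$ and $u\models p$.
Then $t\models\lozenge p$, so the premise gives $t\models q$ or $t\models\square r$.
Accordingly, $s\models q$ or $s\models\lozenge(p\wedge r)$.

The other three end with a formula $B\curlyvee\blacklozenge q$.
If it fails at $s$, then some $t\geq s$ satisfies $B\imp\blacklozenge q$ and has no successor satisfying $q$.
Hence $t\not\models B$.
Yet $t\models\blacksquare p$ if $p\vee q$ holds everywhere, $t\models\lozenge p$ if $s\models\blacklozenge(p\vee q)$, and $t\models\blacksquare(q\coi p)$ if $s\models\square p$.

Now consider Table~\ref{tab:logics}.
On serial frames $\blacklozenge\top$ holds everywhere.
On reflexive frames a witness $t\leq s$ for $s\models\blacksquare p$ satisfies $p$, and so does $s$.
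On forward confluent frames, if $s\models\square(p\imp q)\wedge\lozenge p$, then every $t\geq s$ has a successor satisfying $p$, and hence $q$.
The negative axioms follow because reversing $\leq$ preserves $\Cl{ser}$ and $\Cl{ref}$ and exchanges $\Cl{f}$ with $\Cl{d}$.
\end{proof}

{\bf In what follows, $\Lg$ is an arbitrary IML.}
Write $A\vdash B$ when $(+,A\imp B)\in\Lg$.
By $\Ru{2}{\pm}$, this is the same as $(-,B\coi A)\in\Lg$.
The duals of the members of $\Lg$ form an IML $\Lg^{*}$, and $A\vdash B$ holds for $\Lg$ iff $B^{*}\vdash A^{*}$ holds for $\Lg^{*}$.
So every fact about $\vdash$ that is proved for all IMLs may be dualized.

From $\Ax{3}{-}$ we get $p\vdash p\vee q$ and $q\vdash p\vee q$.
From $\Ax{2}{-}$, $\Ax{5}{-}$ and $\Ru{1}{-}$ we get $\bot\vdash p$.
With $\Ax{1}{+}$--$\Ax{5}{+}$ and $\Ru{1}{+}$, this gives all of $\mathbf{IPL}$.
Therefore $\vdash$ is a preorder obeying the laws of bounded distributive lattices, and we have the left-hand equivalences below.
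Those on the right are their duals.
\[
\begin{array}{c@{\qquad\quad}c}
C\wedge A\vdash B\ \text{ iff }\ C\vdash A\imp B,&B\vdash C\vee A\ \text{ iff }\ A\coi B\vdash C,\\[2pt]
(+,A)\in\Lg\ \text{ iff }\ \top\vdash A,&(-,A)\in\Lg\ \text{ iff }\ A\vdash\bot.
\end{array}
\]
We use these facts freely.
The next proposition restates the modal postulates that we need.

\begin{proposition}\label{prop:modal}
The four modal connectives are monotone with respect to $\vdash$, and:
\begin{enumerate}
\item[(M1)] $\square A\vdash\blacksquare A$ and $\blacklozenge A\vdash\lozenge A$;
\item[(M2)] $\bigwedge_{A\in X}\square A\vdash\square\bigwedge X$ and $\lozenge\bigvee X\vdash\bigvee_{A\in X}\lozenge A$, for finite $X$;
\item[(M3)] if $A\wedge B\vdash C$ then $\square A\wedge\blacklozenge B\vdash\blacklozenge C$;
\item[(M4)] if $C\wedge\lozenge B\vdash\square D$ then $C\wedge\square(D\vee B)\vdash\square D$;
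\item[(M5)] if $C\wedge\lozenge B\vdash\blacklozenge D$ then $C\wedge\blacklozenge(B\vee D)\vdash\blacklozenge D$;
\item[(M6)] if $\blacksquare D\vdash C\vee\blacklozenge(D\imp B)$ then $\blacksquare D\vdash C\vee\lozenge B$.
\end{enumerate}
\end{proposition}
\begin{proof}
Monotonicity is $\Ru{3}{\pm}$ and $\Ru{5}{\pm}$, (M1) is $\Ax{9}{\pm}$ and (M4) is $\Ru{8}{-}$.
The first half of (M2) is the usual consequence of $\Ru{4}{+}$ and $\Ax{8}{+}$, and the second half is its dual.
In (M3), the hypothesis gives $\square A\vdash\square(B\imp C)$, and $\Ax{10}{+}$ applies.
In (M5), it gives $C\vdash\lozenge B\imp\blacklozenge D$, and $\Ax{11}{+}$ applies.
In (M6), it gives $G\vdash C$, where $G$ is $\blacklozenge(D\imp B)\coi\blacksquare D$.
By $\Ax{12}{-}$ we have $G\coi\blacksquare D\vdash\lozenge B$, that is, $\blacksquare D\vdash G\vee\lozenge B$.
\end{proof}

\section{Types and segments}\label{sec:types}

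Fix a finite nonempty closed set $\Sigma$ of formulas.
A set $\Gamma\subseteq\Sigma$ {\em omits}\/ the members of $\Sigma\setminus\Gamma$.
Put
\[
T_{\Gamma}=\bigwedge\Gamma,\qquad F_{\Gamma}=\bigvee(\Sigma\setminus\Gamma),
\]
and call $\Gamma$ a {\em type}\/ if $T_{\Gamma}\nvdash F_{\Gamma}$.
For a type $\Gamma$ and $A\in\Sigma$, it follows that $\Gamma$ contains $A$ iff $T_{\Gamma}\vdash A$, and that $\Gamma$ omits $A$ iff $A\vdash F_{\Gamma}$.
In particular, within $\Sigma$, membership in a type obeys the classical truth tables of $\top$, $\bot$, $\wedge$ and $\vee$.

\begin{proposition}[Separation]\label{prop:sep}
Let $X,Y\subseteq\Sigma$.
If no type includes $X$ and is disjoint from $Y$, then $\bigwedge X\vdash\bigvee Y$.
\end{proposition}
\begin{proof}
Suppose $\bigwedge X\nvdash\bigvee Y$.
By distributivity, any formula can be added to one of $X$ and $Y$ so that this remains so.
Add the members of $\Sigma$ one at a time.
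The final sets partition $\Sigma$, and the first of them is a type.
\end{proof}

Let $M\in\Sigma$.
A type is {\em $M$-maximal}\/ if it is maximal under inclusion among the types omitting $M$.
It is {\em $M$-minimal}\/ if it is minimal among the types containing $M$.
As $\Sigma$ is finite, each type omitting $M$ is included in an $M$-maximal type, and each type containing $M$ includes an $M$-minimal type.

\begin{proposition}[Extremal types]\label{prop:ext}
If $\Gamma$ is $M$-maximal then $T_{\Gamma}\wedge F_{\Gamma}\vdash M$.
If $\Gamma$ is $M$-minimal then $M\vdash T_{\Gamma}\vee F_{\Gamma}$.
\end{proposition}
\begin{proof}
Let $\Gamma$ be $M$-maximal and $A\in\Sigma\setminus\Gamma$.
No type includes $\Gamma\cup\{A\}$ and omits $M$, so $T_{\Gamma}\wedge A\vdash M$ by Separation.
Take the disjunction over all such $A$.
Similarly, if $\Gamma$ is $M$-minimal then $M\vdash A\vee F_{\Gamma}$ for each $A\in\Gamma$, and we take the conjunction.
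\end{proof}

For a type $\Gamma$, let $S(\Gamma)$ be the set of types that include $\{A:\square A\in\Gamma\}$ and are disjoint from $\{A:\lozenge A\in\Sigma\setminus\Gamma\}$.
Let $N_{\Gamma}$ be the conjunction of the first of these sets and $P_{\Gamma}$ the disjunction of the second.
By (M2),
\begin{equation}\label{eq:NP}
T_{\Gamma}\vdash\square N_{\Gamma}\qquad\text{and}\qquad\lozenge P_{\Gamma}\vdash F_{\Gamma}.
\end{equation}
A {\em segment}\/ is a pair $(\Gamma,U)$ of one of the following kinds:
\begin{enumerate}
\item[(a)] $\Gamma$ is any type and $U=S(\Gamma)$;
\item[(b)] $\Gamma$ is $\blacklozenge D$-maximal and $U=\{\Delta\in S(\Gamma):D\notin\Delta\}$, for some $\blacklozenge D\in\Sigma$;
\item[(c)] $\Gamma$ is $\blacksquare D$-minimal and $U=\{\Delta\in S(\Gamma):D\in\Delta\}$, for some $\blacksquare D\in\Sigma$.
\end{enumerate}
Some member of $\Sigma$ is not modal, so there are at most $|\Sigma|\cdot2^{|\Sigma|}$ segments.

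These notions respect duality.
The map $\Gamma\mapsto\{A^{*}:A\in\Sigma\setminus\Gamma\}$ is a bijection from the types for $\Lg$ and $\Sigma$ onto the types for $\Lg^{*}$ and $\{A^{*}:A\in\Sigma\}$.
It reverses inclusion, commutes with $S$ and exchanges kinds (b) and (c).

\section{Existence Properties}\label{sec:existence}

In each of the next three propositions, item~2 is the dual of item~1, so only item~1 needs a proof.
We drop the subscript $\Gamma$ from $T$, $F$, $N$ and $P$.

\begin{proposition}[Existence Property for $\imp$ and $\coi$]\label{prop:imp}
Let $\Gamma$ be a type.
\begin{enumerate}
\item If $\Gamma$ omits $A\imp B$, then some type $\Delta\supseteq\Gamma$ contains $A$ and omits $B$.
\item If $\Gamma$ contains $A\coi B$, then some type $\Delta\subseteq\Gamma$ omits $A$ and contains $B$.
\end{enumerate}
\end{proposition}
\begin{proof}
Otherwise Separation gives $T\wedge A\vdash B$, so that $T\vdash A\imp B$.
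\end{proof}

\begin{proposition}[Existence Property for $\square$ and $\lozenge$]\label{prop:box}
Let $\Gamma$ be a type.
\begin{enumerate}
\item If $\Gamma$ is $\square D$-maximal, then some member of $S(\Gamma)$ omits $D$.
\item If $\Gamma$ is $\lozenge D$-minimal, then some member of $S(\Gamma)$ contains $D$.
\end{enumerate}
\end{proposition}
\begin{proof}
Otherwise Separation gives $N\vdash D\vee P$, so that $T\vdash\square(D\vee P)$ by~(\ref{eq:NP}).
By~(\ref{eq:NP}) and Proposition~\ref{prop:ext}, $T\wedge\lozenge P\vdash T\wedge F\vdash\square D$.
Now (M4) yields $T\vdash\square D$, although $\Gamma$ omits $\square D$.
\end{proof}

\begin{proposition}[Existence Property for $\blacklozenge$ and $\blacksquare$]\label{prop:black}
Let $(\Gamma,U)$ be a segment.
\begin{enumerate}
\item If $\Gamma$ contains $\blacklozenge A$, then some member of $U$ contains $A$.
\item If $\Gamma$ omits $\blacksquare A$, then some member of $U$ omits $A$.
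\end{enumerate}
\end{proposition}
\begin{proof}
Suppose that $\blacklozenge A\in\Gamma$ and that no member of $U$ contains $A$.
Since $T\vdash\square N\wedge\blacklozenge A$, (M3) shows that $N\wedge A\vdash C$ implies $T\vdash\blacklozenge C$, for any $C$.
Separation supplies such a $C$ for each kind of segment.

(a) Here $N\wedge A\vdash P$.
By (M1) and~(\ref{eq:NP}), $T\vdash\blacklozenge P\vdash\lozenge P\vdash F$, although $\Gamma$ is a type.

(b) Here $N\wedge A\vdash P\vee D$, so $T\vdash\blacklozenge(P\vee D)$.
By~(\ref{eq:NP}) and Proposition~\ref{prop:ext}, $T\wedge\lozenge P\vdash T\wedge F\vdash\blacklozenge D$.
Now (M5) yields $T\vdash\blacklozenge D$, although $\Gamma$ omits $\blacklozenge D$.

(c) Here $N\wedge A\wedge D\vdash P$, so $T\vdash\blacklozenge(D\imp P)$.
By Proposition~\ref{prop:ext}, $\blacksquare D\vdash F\vee T\vdash F\vee\blacklozenge(D\imp P)$.
Now (M6) and~(\ref{eq:NP}) yield $\blacksquare D\vdash F\vee\lozenge P\vdash F$, although $\Gamma$ contains $\blacksquare D$.
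\end{proof}

\section{Canonical Model Construction}\label{sec:canonical}

\subsection{The finite canonical model}

Assume that at least one type exists.
The worlds of the model $\Mod_{\Sigma}$ are the segments, with
\begin{itemize}
\item $(\Gamma,U)\leq(\Delta,U')$ iff $\Gamma\subseteq\Delta$;
\item $(\Gamma,U)\,R\,(\Delta,U')$ iff $\Delta\in U$;
\item $(\Gamma,U)\in V(p)$ iff $p\in\Gamma$.
\end{itemize}

\begin{proposition}[Truth Lemma]\label{prop:truth}
For each $E\in\Sigma$ and each world $s=(\Gamma,U)$ of $\Mod_{\Sigma}$, we have $s\models E$ iff $E\in\Gamma$.
\end{proposition}
\begin{proof}
We argue by induction on $E$.
Atoms, $\top$, $\bot$, $\wedge$ and $\vee$ are clear.
Recall that every type $\Delta$ occurs in a world, namely $(\Delta,S(\Delta))$.

Let $E$ be $A\imp B$.
If $E\in\Gamma$, then every type $\Delta\supseteq\Gamma$ containing $A$ contains $B$, because $E\wedge A\vdash B$.
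If $E\notin\Gamma$, then Proposition~\ref{prop:imp} gives a world above $s$ that satisfies $A$ and falsifies $B$.

When $E$ is a modal formula with argument $A$, the relation $R$ enters only through the following consequence of the induction hypothesis:
\begin{itemize}
\item[$(\dagger)$] a world $(\Delta,U')$ has a successor satisfying (falsifying) $A$ iff some member of $U'$ contains (omits) $A$.
\end{itemize}

Let $E$ be $\square A$.
If $E\in\Gamma$ and $(\Delta,U')\geq s$, then every member of $U'$ contains $A$, because $U'\subseteq S(\Delta)$.
If $E\notin\Gamma$, take an $E$-maximal type $\Delta\supseteq\Gamma$.
By Proposition~\ref{prop:box}, the world $(\Delta,S(\Delta))\geq s$ has a successor falsifying $A$.

Let $E$ be $\blacklozenge A$.
If $E\in\Gamma$ and $(\Delta,U')\geq s$, then some member of $U'$ contains $A$ by Proposition~\ref{prop:black}.
If $E\notin\Gamma$, take an $E$-maximal type $\Delta\supseteq\Gamma$.
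The segment of kind (b) given by $\Delta$ and $E$ lies above $s$ and has no successor satisfying $A$.

The cases of $\coi$, $\lozenge$ and $\blacksquare$ are the duals of these three.
They use worlds below $s$, $E$-minimal types, segments of kind (c) and the second items of Propositions~\ref{prop:imp}--\ref{prop:black}.
\end{proof}

\begin{proposition}\label{prop:serref}
\begin{enumerate}
\item If $\blacklozenge\top,\blacksquare\bot\in\Sigma$ and $\Lg$ contains $(+,\blacklozenge\top)$ or $(-,\blacksquare\bot)$, then $\Mod_{\Sigma}$ is serial.
\item If $\Lg$ contains $(+,\blacksquare p\imp p)$ and $(-,\blacklozenge p\coi p)$, then $\Mod_{\Sigma}$ is reflexive.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $(\Gamma,U)$ be a segment.

{\bf 1)} The type $\Gamma$ contains $\blacklozenge\top$ or omits $\blacksquare\bot$, so $U\neq\emptyset$ by Proposition~\ref{prop:black}.

{\bf 2)} With (M1) we have $\square A\vdash\blacksquare A\vdash A\vdash\blacklozenge A\vdash\lozenge A$ for all $A$.
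Hence $\Gamma\in S(\Gamma)$.
For kind (b), $\Gamma$ omits $\blacklozenge D$ and therefore $D$.
For kind (c), $\Gamma$ contains $\blacksquare D$ and therefore $D$.
So $\Gamma\in U$ in all cases.
\end{proof}

\subsection{The layered model}

This subsection is needed only for $\Cl{f}$, $\Cl{d}$ and $\Cl{fd}$.
Let $\Sigma_{0}=\Sigma$, and let $\Sigma_{i+1}$ be the least closed set that includes $\Sigma_{i}$ and contains
\[
\textstyle\lozenge\bigwedge X,\quad\blacklozenge\bigwedge X,\quad\square\bigvee X,\quad\blacksquare\bigvee X\qquad\text{for all }X\subseteq\Sigma_{i}.
\]
These sets are finite.
If $\Lambda$ is a type over $\Sigma_{i+1}$, then $\Lambda\cap\Sigma_{i}$ is a type over $\Sigma_{i}$.
By Separation, every type over $\Sigma_{i}$ arises in this way.

For $k\geq0$, the model $\Mod_{\Sigma}^{k}$ has the worlds, the preorder and the valuation of the disjoint union of $\Mod_{\Sigma_{0}},\ldots,\Mod_{\Sigma_{k}}$.
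The worlds of $\Mod_{\Sigma_{i}}$ form {\em layer $i$}.
Only $R$ is changed.
The worlds of layer $0$ have no successors.
The successors of a world $(\Gamma,U)$ of layer $i+1$ are the worlds $(\Delta,U')$ of layer $i$ such that $\Delta=\Lambda\cap\Sigma_{i}$ for some $\Lambda\in U$.

\begin{proposition}\label{prop:layertruth}
If $E\in\Sigma$ has modal depth at most $i$ and $(\Gamma,U)$ is in layer $i$ of $\Mod_{\Sigma}^{k}$, then $(\Gamma,U)\models E$ iff $E\in\Gamma$.
\end{proposition}
\begin{proof}
Repeat the induction of Proposition~\ref{prop:truth}, for all layers at once.
The preorder does not leave a layer, so only $(\dagger)$ has to be checked.
If $E$ is modal with argument $A$, then $i\geq1$ and $A$ has modal depth at most $i-1$.
Since $A\in\Lambda$ iff $A\in\Lambda\cap\Sigma_{i-1}$, the induction hypothesis in layer $i-1$ gives $(\dagger)$ in layer $i$.
\end{proof}

\begin{proposition}\label{prop:confl}
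If $\Lg$ contains the axiom for $\Cl{f}$, then $\Mod_{\Sigma}^{k}$ is forward confluent.
If $\Lg$ contains the axiom for $\Cl{d}$, then $\Mod_{\Sigma}^{k}$ is downward confluent.
\end{proposition}
\begin{proof}
Let $s=(\Gamma',U')$ and $t=(\Gamma,U)$ be in layer $i+1$.
Let $u$ be a successor of $t$, with type $\Delta=\Lambda\cap\Sigma_{i}$ where $\Lambda\in U\subseteq S(\Gamma)$.

Suppose $s\geq t$, and put $C=\bigwedge\Delta$.
The axiom for $\Cl{f}$, with $C$ for both $p$ and $q$, gives $\lozenge C\vdash\blacklozenge C$.
As $C\in\Lambda$, we have $\lozenge C\in\Gamma$, so $\blacklozenge C\in\Gamma\subseteq\Gamma'$.
By Proposition~\ref{prop:black}, some $\Lambda'\in U'$ contains $C$.
Then $\Lambda'\cap\Sigma_{i}\supseteq\Delta$, so $s$ has a successor above $u$.

Suppose $s\leq t$, and put $C=\bigvee(\Sigma_{i}\setminus\Delta)$.
The axiom for $\Cl{d}$ gives $\blacksquare C\vdash\square C$.
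As $\Lambda$ omits $C$, the type $\Gamma$ omits $\square C$, so $\Gamma$ and $\Gamma'$ omit $\blacksquare C$.
By Proposition~\ref{prop:black}, some $\Lambda'\in U'$ omits $C$.
Then $\Lambda'\cap\Sigma_{i}\subseteq\Delta$, so $s$ has a successor below $u$.
\end{proof}

\subsection{Completeness}

\begin{proposition}[Completeness and Finite Frame Property]\label{prop:main}
Let $\mathcal{C}$ be the class and $\Lg$ the logic of a row of Table~\ref{tab:logics}.
Then $\Lg=\Log(\mathcal{C})$, and each signed formula outside $\Lg$ fails in a finite frame of $\mathcal{C}$.
In particular, $\Lmin=\Log(\Cl{all})$.
\end{proposition}
\begin{proof}
Proposition~\ref{prop:sound} gives one inclusion.
Let $(\alpha,A)\notin\Lg$.
Let $\Sigma$ be the set of subformulas of $A$, to which we add $\top$, $\bot$, $\blacklozenge\top$ and $\blacksquare\bot$ when $\mathcal{C}=\Cl{ser}$.
If $\alpha=+$ then $\top\nvdash A$, and by Separation some type omits $A$.
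If $\alpha=-$ then $A\nvdash\bot$, and some type contains $A$.
By the Truth Lemma, $(\alpha,A)$ is not true in $\Mod_{\Sigma}$.
This settles $\Cl{all}$ and, by Proposition~\ref{prop:serref}, also $\Cl{ser}$ and $\Cl{ref}$.

For $\Cl{f}$, $\Cl{d}$ and $\Cl{fd}$, let $k$ be the modal depth of $A$ and apply Separation over $\Sigma_{k}$.
By Proposition~\ref{prop:layertruth}, $(\alpha,A)$ fails at a world of layer $k$ of $\Mod_{\Sigma}^{k}$.
The frame of this model is in $\mathcal{C}$ by Proposition~\ref{prop:confl}.
\end{proof}

\section{Decidability}\label{sec:decidability}

\begin{proposition}\label{prop:dec}
Membership is decidable in each logic of Table~\ref{tab:logics}, and in particular in $\Lmin$.
\end{proposition}
\begin{proof}
The countermodel in the proof of Proposition~\ref{prop:main} has at most $|\Sigma|\cdot2^{|\Sigma|}$ worlds in the first three rows, and at most $\sum_{i\leq k}|\Sigma_{i}|\cdot2^{|\Sigma_{i}|}$ worlds in the last three.
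These bounds are computable from $A$.
So $(\alpha,A)\in\Lg$ iff $(\alpha,A)$ is valid in all frames of $\mathcal{C}$ up to that size, and this is a finite check.
\end{proof}

\section{Conclusion}

The proof also says something about the postulates.
Sections~\ref{sec:types}--\ref{sec:canonical} never rely on $\Ax{6}{\pm}$, $\Ax{7}{\pm}$, $\Ru{6}{\pm}$ or $\Ru{7}{\pm}$, so deleting them all leaves $\Lmin$ unchanged.
Furthermore, it is asked in~\cite{BG} whether finitely many axioms can replace $\Ru{8}{\pm}$.
They can.
Taking $\lozenge B\imp\square D$ for $C$ in (M4) gives the axiom $(+,\square(p\vee q)\imp\lozenge q\curlyvee\square p)$, and this axiom gives back (M4) just as $\Ax{11}{+}$ gives (M5).
So this axiom replaces $\Ru{8}{-}$, and its dual replaces $\Ru{8}{+}$.
The axiom itself is not new: it is an equation of P\v{r}enosil~\cite{Pre}, and appears as $(\mathbf{wCD})$ in~\cite{BGs}.

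Our countermodels have exponential size for $\Cl{all}$, $\Cl{ser}$ and $\Cl{ref}$.
For the confluent classes, our bound is a tower of exponentials whose height grows with the modal depth, and we do not know whether it can be made elementary.
The axiomatization problems raised in~\cite{BG} for symmetric, transitive, backward confluent and upward confluent frames are not addressed by this construction.

\end{document}
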